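# A NORM REDUCING PROPERTY FOR VECTOR VALUED ISOTONIC REGRESSION, AND THE CONES FOR WHICH IT HOLDS

Claude

*Autonomous unpublished manuscript*

We study the least squares isotonic regression $\hat\alpha$ of a function $\alpha$ with values in a finite dimensional space ordered by a closed, convex, pointed cone $K$ with nonempty interior. The weights are scalars and one inner product is used at every point. We ask when $\max_s|\hat\alpha(s)-\theta(s)|\le C\max_s|\alpha(s)-\theta(s)|$ for all isotone $\theta$, with $C$ independent of the weights and of the number $k$ of points. For simple orders this holds if and only if $K$ is polyhedral. For every other $K$, the best constant $C_k$ for equal weights satisfies $\limsup C_k/k^{1/2}=\frac12$. For all partial orders it holds if and only if $K$ is simplicial and the absolute cosines between its distinct edges form a matrix of spectral radius less than one. For polyhedral cones, simple orders and independent errors, we recover the pointwise and (under normality) uniform rates of the real valued theory. In contrast, for $3\times3$ matrices in the Löwner order and a particular normal error law, the maximum likelihood estimate on a simple order can have a bias of order $k^{1/2}$.

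*AMS subject classifications.* Primary 62G05; Secondary 62H12, 41A29.

*Key words and phrases.* Multivariate isotonic regression, norm reducing, polyhedral cone, Löwner order.

---

Let $S=\{s_1,\dots,s_k\}$ carry a partial order $\ll$ and positive weights $w(s)$. Give $\mathbb R^d$ an inner product $\langle\cdot,\cdot\rangle$ with norm $|\cdot|$. Throughout, $K\subset\mathbb R^d$ is a closed convex cone which has interior points and contains no line. The dual of a cone $T$ is $T^*=\{y:\langle y,x\rangle\ge0\text{ for all }x\in T\}$. Call $\theta:S\to\mathbb R^d$ *isotone* if $\theta(s')-\theta(s)\in K$ whenever $s\ll s'$. Given $\alpha:S\to\mathbb R^d$, let $\hat\alpha$ be the isotone function which minimizes $\sum_s w(s)|\alpha(s)-\hat\alpha(s)|^2$. Projections of functions on $S$ always refer to this weighted sum of squares, and $\|\alpha\|$ denotes $\max_s|\alpha(s)|$.

In applications $\alpha(s)$ is the mean of $w(s)$ vector observations with covariance matrix $\Sigma$, and $\langle x,y\rangle=x'\Sigma^{-1}y$. Under normality, $\hat\alpha$ is then the maximum likelihood estimate of an isotone mean. If $K$ is the nonnegative orthant, it is the multivariate isotonic regression of Sasabuchi, Inutsuka and Kulatunga (1983) for proportional covariance matrices. The cone of positive semidefinite matrices arises in estimating variance components (Calvin and Dykstra (1991)).

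For $d=1$, Robertson and Wright (1974) proved that

$$\|\hat\alpha-\theta\|\le C\,\|\alpha-\theta\|\qquad\text{for all }\alpha\text{ and all isotone }\theta \tag{1}$$

holds with $C=1$ on every partial order, so that $\hat\alpha$ inherits any uniform error bound known for $\alpha$. Their argument uses the max-min formula and the Cauchy mean value property. For vectors there is in general no max-min formula. We determine exactly when (1) survives with a constant free of $k$ and the weights.

We begin with the simple order $s_1\ll\dots\ll s_k$. Write $z_i=z(s_i)$, $\Delta z_i=z_{i+1}-z_i$ and $t_i=w_1+\dots+w_i$. For functions $z$ and $e$, put $Z_i=\sum_{j\le i}w_jz_j$ and $E_i=\sum_{j\le i}w_je_j$, with $t_0=0$ and $Z_0=E_0=0$.

**THEOREM 1.** *Let $S$ be simply ordered.*

(a) *If $K$ is polyhedral, there is a constant $C$, depending only on $K$ and the inner product, with the following property. For any $k$, any weights and any $\alpha$ and $\beta$, the functions $z=\alpha-\beta$ and $e=\hat\alpha-\hat\beta$ satisfy*

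$$\frac{|E_b-E_a|}{t_b-t_a}\le C\max_{0\le i\le k}\frac{|Z_i-Z_a|}{t_b-t_a+|t_i-t_a|},\qquad 0\le a<b\le k. \tag{2}$$

*In particular, $\|\hat\alpha-\hat\beta\|\le C\|\alpha-\beta\|$, and (1) holds.*

(b) *Let $C_k$ be the least constant in (1) for $k$ equally weighted points. Always $C_k\le\frac12(1+k^{1/2})$. If $K$ is not polyhedral, then $\limsup_{k\to\infty}C_k/k^{1/2}=\frac12$.*

The upper bound in (b) is valid for projection on any closed convex set. Thus the constants are either bounded or, along a subsequence, asymptotically as large as any projection permits.

We shall use the following conditions, which come from summation by parts. Let $T_1,\dots,T_{k-1}$ be closed convex cones and put $R_i=Z_i-E_i$. Then $e$ is the projection of $z$ on the functions with $i$th increment in $T_i$ if and only if

$$R_k=0,\qquad \Delta e_i\in T_i,\quad R_i\in T_i^*,\quad \langle R_i,\Delta e_i\rangle=0\qquad(1\le i<k). \tag{3}$$

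We also need two lemmas. Let $P_G$ denote orthogonal projection on a subspace $G$.

**LEMMA 1.** *If $\mathscr G$ is a finite family of subspaces of $\mathbb R^d$ which includes $\{0\}$, there are a norm $\Phi$ and a constant $L$ such that $|x|\le\Phi(x)\le L|x|$ and*

$$\Phi(x)\ge\Phi(P_Gx)+|x-P_Gx|\qquad(x\in\mathbb R^d,\ G\in\mathscr G). \tag{4}$$

PROOF. A *trajectory* is a finite sequence $x_j=P_{G_j}x_{j-1}$ with $G_j\in\mathscr G$, and its length is $\sum|x_j-x_{j-1}|$. Let $\Phi(x)$ be the supremum of the lengths of the trajectories with $x_0=x$. All the assertions follow once $\Phi(x)\le L|x|$ is known. We prove this bound for every finite family by induction on its size, the empty family being trivial.

Let $W$ be the intersection of the family. Subtracting $P_Wx_0$ from every $x_j$, we may suppose that the trajectory lies in $W^\perp$. Cut it into successive blocks, ending a block as soon as it has used every subspace. The last block may be incomplete. All steps of a block but the last use a proper subfamily, so by induction a block starting at $x$ has length at most $L'|x|$ for a fixed $L'$.

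Suppose a complete block leads from $x$ to $x'$, and put $\delta^2=|x|^2-|x'|^2$. This is the sum of the squared lengths of its steps. Let $W_r$ be the intersection of the first $r$ distinct subspaces used, with $W_0=\mathbb R^d$. Let $G$ be the next new subspace and $x''$ the point reached just before its first use. Then $P_{W_r}x''=P_{W_r}x$ and $|x''|\le|x|$, so $|x-x''|\le2\operatorname{dist}(x,W_r)$. Hence

$$\operatorname{dist}(x,G)\le2\operatorname{dist}(x,W_r)+\delta .$$

By the equivalence of norms on $\mathbb R^d/W_{r+1}$,

$$\operatorname{dist}(x,W_{r+1})\le\kappa\max\{\operatorname{dist}(x,W_r),\operatorname{dist}(x,G)\},$$

and one $\kappa$ serves for the finitely many pairs $(W_r,G)$. Iterating gives $|x|=\operatorname{dist}(x,W)\le\kappa'\delta$ for a fixed $\kappa'\ge1$. Thus $|x'|^2\le(1-\kappa'^{-2})|x|^2$, and the block lengths are dominated by a geometric series. ∎

**LEMMA 2.** *Let $\ll$ be generated by a tree whose edges are oriented in any way. For each edge $a\to b$, choose $v_{ab}\in K$ and put*

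$$T_{ab}=\{y\in K^*:\langle y,v_{ab}\rangle=0\}^*.$$

*Let $\varphi$ be a function with $\varphi(b)-\varphi(a)=v_{ab}$ on every edge. If $\theta=\tau\varphi$ and $\alpha=\theta+z$, then as $\tau\to\infty$, $\hat\alpha-\theta$ tends to the projection $e$ of $z$ on*

$$\mathscr C=\{f:f(b)-f(a)\in T_{ab}\text{ on every edge}\}.$$

PROOF. The function $e^\tau=\hat\alpha-\theta$ is the projection of $z$ on the set $\mathscr C_\tau$ of functions with increments in $K-\tau v_{ab}$. The sets $K-\tau v_{ab}$ increase with $\tau$. Their union is a convex cone with dual $\{y\in K^*:\langle y,v_{ab}\rangle=0\}$, so its closure is $T_{ab}$. Since increments on a tree can be prescribed freely, $\bigcup\mathscr C_\tau$ is dense in $\mathscr C$. Therefore

$$\textstyle\sum w|e^\tau-e|^2\le\sum w|z-e^\tau|^2-\sum w|z-e|^2\to0.\qquad∎$$

Call a unit vector $n\in K^*$ an *exposed normal* if, for some $v\in K$, the set $\{y\in K^*:\langle y,v\rangle=0\}$ is the ray through $n$. For polyhedral $K$ these are the inward normals of the facets. A *labelled tree* is a weighted, oriented tree with an exposed normal $n$ attached to each edge $a\to b$. Its *fit* to $z$ is the projection $e$ of $z$ under the constraints $\langle n,e(b)-e(a)\rangle\ge0$. By Lemma 2, if (1) holds for that tree and those weights, then $\|e\|\le C\|z\|$.

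PROOF OF THEOREM 1. (a) Let $\mathscr G$ consist of the orthogonal complements of the faces of $K$, and take $\Phi$ and $L$ from Lemma 1. Each choice of $G_1,\dots,G_{k-1}\in\mathscr G$ defines a linear space $V=\{f:\Delta f_i\perp G_i\text{ for all }i\}$. Let $\Pi_V$ be the projection on it.

We first reduce to these linear maps. Given $\alpha$, let $G_i$ be the complement of the face which contains $\Delta\hat\alpha_i$ in its relative interior. Then $\hat\alpha\in V$, and small perturbations of $\hat\alpha$ within $V$ are isotone, so $\hat\alpha=\Pi_V\alpha$. Hence the isotonic regression of $\beta+uz$, which is continuous in $u\in[0,1]$, always equals one of the finitely many affine functions $\Pi_V(\beta+uz)$. Two distinct affine functions agree for at most one $u$, so this regression is piecewise affine in $u$. It follows that $\hat\alpha-\hat\beta$ is a convex combination of functions $\Pi_Vz$.

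It therefore suffices to prove (2) for $e=\Pi_Vz$. Put $G_0=G_k=\{0\}$, $P_i=P_{G_i}$ and $Q_i=I-P_i$. By (3), $Z_i-E_i\in G_i$ for $0\le i\le k$, and $P_ie_i=P_ie_{i+1}$ for $0<i<k$.

Next we show that

$$\max_i|E_i|\le L\max_i|Z_i|. \tag{5}$$

Let $\Psi(y)=\sup\{\langle y,x\rangle:\Phi(x)\le1\}$, so that $|y|/L\le\Psi(y)\le|y|$. From (4) and $\langle y,x\rangle=\langle P_iy,P_ix\rangle+\langle Q_iy,Q_ix\rangle$ we obtain

$$\Psi(P_iy)\le\Psi(y)\le\max\{\Psi(P_iy),|Q_iy|\}. \tag{6}$$

Suppose $\max_j\Psi(E_j)>\max_j|Z_j|$, and let $i$ be the last index attaining the maximum on the left. Then $0<i<k$, because $E_0=0$ and $E_k=Z_k$. Since $|Q_iE_i|=|Q_iZ_i|<\Psi(E_i)$, (6) gives $\Psi(E_i)=\Psi(P_iE_i)$. Since $P_ie_i=P_ie_{i+1}$, we have $P_iE_i=\lambda P_iE_{i-1}+(1-\lambda)P_iE_{i+1}$ with $\lambda=w_{i+1}/(w_i+w_{i+1})$. Thus

$$\Psi(E_i)\le\lambda\Psi(E_{i-1})+(1-\lambda)\Psi(E_{i+1})<\Psi(E_i).$$

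This contradiction proves (5).

Now fix $a<b$ and a unit vector $x$. Put $h=t_b-t_a$ and $\omega_i=h+|t_i-t_a|$. Let $y_i=x/h$ for $a<i\le b$ and $y_i=0$ otherwise. Set $g=\Pi_Vy$ and $r=y-g$, and extend $y,g,r$ by zero to the indices $0$ and $k+1$. As $\Pi_V$ is self-adjoint,

$$\frac{\langle x,E_b-E_a\rangle}{h}=\sum_{i=1}^kw_i\langle g_i,z_i\rangle=-\sum_{i=0}^k\langle\Delta g_i,Z_i-Z_a\rangle .$$

So (2) will follow from a bound on $\sum_{i=0}^k\omega_i|\Delta g_i|$.

Let $\Lambda_i=\sum_{j\le i}w_jr_j$, which lies in $G_i$. The weighted partial sums of $y$ have norm at most one and vanish at $a$. Applying (5) to $y$ and $g$ therefore gives $|\Lambda_a|\le L$. Define

$$\mu_i=[\Phi(\Lambda_i)-\Phi(\Lambda_{i-1})]/w_i\quad(1\le i\le k),\qquad\mu_0=\mu_{k+1}=0 .$$

For $0<i<k$, let $\xi$ be a subgradient of $\Phi$ at $\Lambda_i$, so that $|\xi|\le L$. Apply (4) with $G=G_i$ to $\Lambda_i+w_{i+1}r_{i+1}$ and to $\Lambda_i-w_ir_i$. This gives

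$$\mu_{i+1}\ge\langle\xi,P_ir_{i+1}\rangle+|Q_ir_{i+1}|,\qquad-\mu_i\ge-\langle\xi,P_ir_i\rangle+|Q_ir_i| .$$

Add these and use $P_i\Delta r_i=P_i\Delta y_i$ and $Q_i\Delta r_i=Q_i\Delta y_i-\Delta g_i$. The result is

$$\mu_{i+1}-\mu_i\ge|\Delta g_i|-(L+1)|\Delta y_i| . \tag{7}$$

This also holds for $i=0$ and $i=k$, since $\mu_1=\Phi(r_1)\ge|r_1|$ and $-\mu_k=\Phi(r_k)\ge|r_k|$.

Multiply (7) by $\omega_i$ and sum. We have $\sum\omega_i|\Delta y_i|=3$, and

$$\sum_{i=0}^k\omega_i(\mu_{i+1}-\mu_i)=\sum_{i\le a}w_i\mu_i-\sum_{i>a}w_i\mu_i=2\Phi(\Lambda_a)\le2L^2 .$$

Hence $\sum\omega_i|\Delta g_i|\le2L^2+3(L+1)\le8L^2$, and (2) holds with $C=8L^2$. Taking $b=a+1$ gives $\|e\|\le C\|z\|$, and taking $\beta=\theta$ gives (1).

(b) Put $z=\alpha-\theta$ and $e=\hat\alpha-\theta$. The projection inequality $\sum\langle z_i-e_i,e_i\rangle\ge0$ can be written as $\sum|e_i-z_i/2|^2\le\frac14\sum|z_i|^2$. This gives the upper bound.

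If $K$ is not polyhedral, neither is $K^*$, so a compact base of $K^*$ has infinitely many extreme points. By Straszewicz's theorem, the exposed points of a compact convex set are dense in its extreme points (Rockafellar (1970), Theorem 18.6). Hence there are infinitely many exposed normals, and we can find two of them, $n$ and $n'$, with $\eta=|n-n'|$ positive and arbitrarily small.

Let $k=2m+1$ and $c=m\eta^2/2$. Label the first $m$ edges of the simple order with $n$ and the last $m$ with $n'$. Define

$$(z_i,e_i)=\begin{cases}\big((1+c)n,\ cn\big),&i\le m,\\ \big(0,\ m(n-n')\big),&i=m+1,\\ \big(-(1+c)n',\ -cn'\big),&i>m+1.\end{cases}$$

Since $\langle n,e_{m+1}\rangle=c$ and $\langle n',e_{m+1}\rangle=-c$, every constraint holds with equality. Also $R_i=in$ for $i\le m$ and $R_i=(k-i)n'$ for $i>m$. By (3), $e$ is the fit to $z$, and so

$$C_k\ge\frac{m\eta}{1+m\eta^2/2}. \tag{8}$$

With $m=\lfloor2/\eta^2\rfloor$ and $\eta\to0$, the right side is asymptotic to $\frac12k^{1/2}$. ∎

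The closest earlier result to (2) is that of Yang and Barber (2019), who characterized the norms in which real valued isotonic regression on a simple order is a contraction. Inequality (5) is a vector analogue of Marshall's lemma. Wang and Shen (2013) obtained a uniform Lipschitz bound for convex spline fits by examining linear pieces, as we do, and our bound on $\Pi_V$ resembles Shadrin's (2001) theorem on spline projections.

Lemma 1 is essentially known and is proved for completeness; see Vladimirov, Elsner and Beyn (2000) and Güntürk and Thao (2019). Dupuis and Ishii (1991) used a convex body with a flatness property like (6) to prove Lipschitz continuity of the Skorokhod reflection map in polyhedra. That map depends only on the past, whereas $\hat\alpha_i$ depends on the data on both sides of $i$. Our proof handles this by using the two dual norms together. Lemma 2 is a case of the standard description of the directional derivative of a projection.

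For general partial orders, polyhedrality is no longer enough and the inner product enters the answer.

**THEOREM 2.** *The following are equivalent.*

(i) *Inequality (1) holds with one constant for all finite partial orders and all weights.*

(ii) *It holds with one constant for all orders generated by oriented trees and all weights.*

(iii) *$K$ is generated by a basis $u_1,\dots,u_d$ of unit vectors, and the matrix $N$ with $N_{jj}=0$ and $N_{jl}=|\langle u_j,u_l\rangle|$ for $j\ne l$ has spectral radius less than one.*

PROOF. Assume (iii), and let superscripts denote coordinates in the basis $u_j$. A function is isotone if and only if each of its coordinates is. Minimizing over one coordinate shows that $\hat\alpha^j$ is the real valued isotonic regression of

$$\textstyle\alpha^j+\sum_{l\ne j}\langle u_j,u_l\rangle(\alpha^l-\hat\alpha^l).$$

Let $p_j=\max_s|\hat\alpha^j-\theta^j|$ and $q_j=\max_s|\alpha^j-\theta^j|$. The theorem of Robertson and Wright gives $p\le q+N(p+q)$ componentwise. Since $(I-N)^{-1}=\sum_r N^r$ is nonnegative, $p\le(I-N)^{-1}(I+N)q$. This proves (i), and (i) implies (ii).

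Assume (ii). By Theorem 1, $K$ is polyhedral. Let $n_1,\dots,n_m$ be its facet normals. Let $Y_j$ be the supremum of $\langle n_j,e(s)\rangle$ over all labelled trees, all their points $s$, and all fits $e$ to data with $\|z\|\le1$. A one point tree shows that $Y_j\ge1$, and (ii) shows that $Y_j<\infty$. Reversing the edges and negating $z$ negates $e$, so $Y_j$ is also the supremum of $-\langle n_j,e(s)\rangle$.

We combine trees as follows. Let $n_l$, $l\in A$, be linearly independent, let $\sigma_l=\pm1$, and let $\varepsilon>0$. Choose disjoint labelled trees with data and points $a_l$ for which $\sigma_l\langle n_l,e(a_l)\rangle>Y_l-\varepsilon$. Add a point $s$ with weight $\delta$ and any datum of norm at most one. Join it to each $a_l$ by an edge labelled $n_l$, directed toward $s$ if $\sigma_l=1$ and away from $s$ otherwise.

By linear independence, the old fits have a feasible extension to $s$. The new minimum sum of squares thus exceeds the sum of the old minima by $O(\delta)$, so the new fit tends to the old ones at the old points as $\delta\to0$. For small $\delta$, the new constraints then give

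$$\sigma_l\langle n_l,e(s)\rangle>Y_l-\varepsilon\qquad(l\in A). \tag{9}$$

Suppose $m>d$, and let $\sum_{l\in J}c_ln_l=0$ be a minimal linear dependence. The set $J$ has at least three members, since $K^*$ contains no line. For $j\in J$, apply (9) with $A=J-\{j\}$ and $\sigma_l=\operatorname{sign}(-c_l/c_j)$. Letting $\varepsilon\to0$ gives

$$\textstyle|c_j|Y_j\ge\sum_{l\in J-\{j\}}|c_l|Y_l .$$

Summing over $j\in J$ yields a contradiction.

Hence $m=d$, and $K$ is generated by a basis of unit vectors $u_j$ with $\langle n_l,u_j\rangle=0$ for $l\ne j$. The $l$th coordinate of $x$ is $\langle n_l,x\rangle/\langle n_l,u_l\rangle$. Put $y_l=Y_l/\langle n_l,u_l\rangle>0$. Fix $j$ and use the construction with $A=\{l:l\ne j\}$, $z(s)=u_j$, and signs satisfying $\sigma_l\langle u_j,u_l\rangle\le0$. Moving $e(s)$ along $u_j$ affects no constraint, so $\langle u_j,z(s)-e(s)\rangle=0$. That is,

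$$\textstyle e^j(s)=1-\sum_{l\ne j}\langle u_j,u_l\rangle e^l(s).$$

By (9), $y_j\ge1+(Ny)_j$. A nonnegative matrix with $Ny<y$ for a positive vector $y$ has spectral radius less than one. ∎

The following examples give statistical consequences of the two theorems.

**EXAMPLE 1.** Inequality (2) involves sums of errors, so it allows them to cancel. It can therefore take the place of the max-min formula in risk calculations.

**THEOREM 3.** *Let $K$ be polyhedral, $S$ simply ordered and $\theta$ isotone. For $l\le i\le m$ put $h=\min(t_i-t_{l-1},\,t_m-t_{i-1})$. With $z=\alpha-\theta$, let $D=\max_{a<b}|Z_b-Z_a|/(t_b-t_a)^{1/2}$. Then*

$$|\hat\alpha_i-\theta_i|\le C'\big(|\theta_m-\theta_l|+Dh^{-1/2}\big). \tag{10}$$

*If the $z_j$ are independent with mean zero and $\mathbb E|z_j|^2\le\sigma^2/w_j$, then*

$$\mathbb E|\hat\alpha_i-\theta_i|^2\le C'\big(|\theta_m-\theta_l|^2+\sigma^2/h\big). \tag{11}$$

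*Here $C'$ depends only on $K$ and the inner product.*

PROOF. Let $M_-$ and $M_+$ be the weighted means of $e=\hat\alpha-\theta$ over $\{l,\dots,i\}$ and $\{i,\dots,m\}$. For a unit vector $n\in K^*$, both $\langle n,\hat\alpha_j\rangle$ and $\langle n,\theta_j\rangle$ are nondecreasing in $j$. Hence

$$-|M_-|-|\theta_m-\theta_l|\le\langle n,e_i\rangle\le|M_+|+|\theta_m-\theta_l| .$$

Since $K^*$ spans $\mathbb R^d$, $|e_i|$ is at most a constant times $|M_-|+|M_+|+|\theta_m-\theta_l|$. By (2), each of $|M_\pm|$ is at most $CH_a$ for a nonrandom $a$, where

$$H_a=\max_j|Z_j-Z_a|/(h+|t_j-t_a|).$$

Now $H_a\le\frac12Dh^{-1/2}$, which proves (10). For (11), group the indices $j$ according to $2^rh\le h+|t_j-t_a|<2^{r+1}h$. Doob's inequality, applied on each side of $a$, gives

$$\mathbb EH_a^2\le\sum_{r\ge0}\frac{8\sigma^22^{r+1}h}{4^rh^2}=\frac{32\sigma^2}{h}.\qquad∎$$

Take $w_i=1$, independent and identically distributed errors with mean zero and finite variance, and $\theta_i=f(i/k)$ with $f$ isotone and Lipschitz. On compact subintervals of $(0,1)$, the root mean squared error at each point is $O(k^{-1/3})$. It is $O(k^{-1/2})$ on compact subsets of an open interval where $f$ is constant. For normal errors $D=O_p((\log k)^{1/2})$, so the maximum error over a compact subinterval is $O_p((\log k/k)^{1/3})$.

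For $d=1$, bounds like (11) appear in Zhang (2002) and bounds like (10) in Yang and Barber (2019), whose passage from local averages to single points we have followed. Groeneboom, Maathuis and Wellner (2008) obtained a local cube root rate for a different coupled monotone problem, that of competing risks, by arguments particular to it.

**EXAMPLE 2.** Let $K$ be the nonnegative orthant and $\langle x,y\rangle=x'\Sigma^{-1}y$. On a simple order, Theorems 1(a) and 3 apply for every positive definite $\Sigma$. The off-diagonal entries of $N$ in Theorem 2 are the absolute partial correlations. Thus (1) holds uniformly over partial orders exactly when the normal law with covariance $\Sigma$ is *walk-summable* in the sense of Malioutov, Johnson and Willsky (2006). This is always so for two responses. For three responses with common correlation $\rho\in(-\frac12,1)$, the spectral radius is $2|\rho|/(1+\rho)$, and the condition is $\rho>-\frac13$.

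**EXAMPLE 3.** Let $K$ be the cone of positive semidefinite $p\times p$ matrices, $p\ge2$, with $\langle x,y\rangle=\operatorname{tr}xy$. The exposed normals are the rank one projections. Every small $\eta$ is then available in (8), so $C_k/k^{1/2}\to\frac12$.

The failure occurs even for bounded $\theta$. Take $p=2$, $0<x\le1$, and three simply ordered points with weights $1,2x^2,1$. Put

$$v_\pm=\begin{pmatrix}x^2&\mp x\\ \mp x&1\end{pmatrix},\quad n_\pm=\begin{pmatrix}1&\pm x\\ \pm x&x^2\end{pmatrix},\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad F=\begin{pmatrix}1&0\\0&0\end{pmatrix},$$

$$\alpha=(-v_++x^2n_+,\ -xJ,\ v_--x^2n_-),\qquad\theta=(-v_+-3x^2F,\ -xJ,\ v_-+3x^2F).$$

The increments of $\theta$ have diagonal $(4x^2,1)$ and off-diagonal entries $\mp2x$, so $\theta$ is isotone. Conditions (3), with $R_1=x^2n_+$ and $R_2=x^2n_-$, show that $\hat\alpha=(-v_+,0,v_-)$. Thus $\|\alpha-\theta\|\le5x^2$, while $|\hat\alpha_2-\theta_2|=2^{1/2}x$. Isotonizing has turned an error of order $x^2$ into one of order $x$.

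**EXAMPLE 4.** The errors in Example 3 were chosen deliberately. We now show that without polyhedrality even (11) can fail, with independent and identically distributed normal errors. With unit weights, the mean squared error at each point of a simple order is bounded for polyhedral cones, by (11) with $l=m=i$. For $d=1$ and normal errors it is at most that of the observation (Lee (1981)).

Let $K$ be the cone of positive semidefinite $3\times3$ matrices, and let $w_i=1$. Let $\alpha_i=\theta_i+z_i$, where the $z_i$ are independent symmetric matrices. Their six entries $z^{ab}$, $a\le b$, are jointly normal with mean zero and variance one. They are uncorrelated, except that $z^{12}$ and $z^{33}$ have correlation $-\frac12$. We use the inner product given by the inverse of this covariance matrix, so that $\hat\alpha$ is the maximum likelihood estimate.

**THEOREM 4.** *In this model there is a $c>0$ such that, on every simple order with $k=4m+1$ points, $m\ge1$, some isotone $\theta$ satisfies*

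$$\big|\mathbb E\,\hat\alpha^{12}_{2m+1}-\theta^{12}_{2m+1}\big|\ge c\,k^{1/2}.$$

The total risk $\sum_i\mathbb E|\hat\alpha_i-\theta_i|^2$ is at most $6k$, so no larger order is possible.

PROOF. Put $s=2m+1$, $\delta=1/(200k)$ and $\eta=m^{-1/2}$. For $1\le i<k$, let $U_i\subset\mathbb R^3$ be spanned by

- $(1,\delta,0)$ and $(0,0,1)$, if $i<s$ and $i$ is odd;
- $(1,0,0)$, if $i<s$ and $i$ is even;
- $(1,\eta,0)$, if $i\ge s$.

Apply Lemma 2, taking for the $i$th increment of $\varphi$ a positive semidefinite matrix with null space $U_i$. The limit $e$ is the projection of $z$ on the functions for which the quadratic form of $\Delta e_i$ is nonnegative on $U_i$. Since $\sum|\hat\alpha_i-\theta_i|^2\le\sum|z_i|^2$, expectations also converge. It is therefore enough to bound $|\bar e_s^{12}|$ from below, where a bar denotes expectation.

By (3), $\langle R_i,x\rangle=\operatorname{tr}\Lambda_ix$ for all $x$, with $\Lambda_i$ positive semidefinite and having range in $U_i$. For our covariance matrix this gives

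$$R^{11}=\Lambda^{11},\qquad R^{22}=\Lambda^{22},\qquad R^{12}=2\Lambda^{12}-\tfrac12\Lambda^{33},\qquad R^{33}=\Lambda^{33}-\Lambda^{12}.$$

Write $r_i=\Lambda_i^{11}\ge0$ and $\lambda_i=\Lambda_i^{33}\ge0$. Since $r_i\le\sum_j|z_j-e_j|\le(k\sum_j|z_j|^2)^{1/2}$, we have $\bar r_i\le6^{1/2}k$, and so $\delta\bar r_i\le1/80$.

Let $i<s$ be odd. Then $\Lambda_i^{12}=\delta r_i$ and $\Lambda_i^{22}=\delta^2r_i$, while only the $(1,1)$ entries of $R_{i-1}$ and $R_{i+1}$ can be nonzero. From $\Delta e_i=\Delta z_i+2R_i-R_{i-1}-R_{i+1}$ we get

$$\Delta e_i^{33}=\Delta z_i^{33}+2\lambda_i-2\delta r_i,\qquad\Delta e_i^{12}=\Delta z_i^{12}+4\delta r_i-\lambda_i,\qquad\Delta e_i^{22}=\Delta z_i^{22}+2\delta^2r_i .$$

The constraint $\Delta e_i^{33}\ge0$ forces $2\lambda_i\ge\max(0,-\Delta z_i^{33})$, so $\bar\lambda_i\ge1/(2\pi^{1/2})>0.28$. Consequently $\Delta\bar e_i^{12}\le-0.23$, and $\Delta\bar e_i^{22}\le\delta/40$. The constraint $\Delta e_i^{11}+2\delta\Delta e_i^{12}+\delta^2\Delta e_i^{22}\ge0$ now gives $\Delta\bar e_i^{11}\ge0.4\delta$. For even $i<s$ we have $\Delta\bar e_i^{11}\ge0$.

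Put $p=\bar r_{s-1}$ and $q=\bar r_s$. Since $\bar e_s=\bar R_{s-1}-\bar R_s$, we have $\bar e_s^{11}=p-q$ and $\bar e_s^{12}=-2\eta q$. Also $\sum_{j<s}\bar e_j^{11}=-p$. Hence

$$2m(p-q)+p=\sum_{j<s}(\bar e_s^{11}-\bar e_j^{11})=\sum_{i<s}i\,\Delta\bar e_i^{11}\ge0.4\,\delta m^2. \tag{12}$$

Let $\ell(x)=x^{11}+2\eta x^{12}+\eta^2x^{22}$ and $B=1+4\eta^2+\eta^4$. Then $\ell(\bar e_j)$ is nondecreasing for $j\ge s$, and

$$\textstyle\ell(\bar e_s)=p-Bq,\qquad\sum_{j>s}\ell(\bar e_j)=\ell(\bar R_s)=Bq .$$

Therefore $2m(p-Bq)\le Bq$, which implies $p\le(1+8/m)q$. The left side of (12) is thus at most $25q$. Since $k\le5m$, it follows that $q\ge1.6\times10^{-5}m$. So $|\bar e_s^{12}|=2\eta q>10^{-5}k^{1/2}$. ∎

The proof uses the correlation between two entries. We do not know whether (11) holds for the Löwner order with the trace inner product.
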